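# Worst-Case Rates of Three-Block Newton Multisplitting Methods for Network Flows

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the local rate of the Newton multisplitting method of El Baz and Elkihel at a solution with positive definite Hessian. The method has $m$ tasks, each performing $v$ inner iterations of a three-block splitting. Its rate $\rho_v$ was stated to be at most $r^v$, where $r$ is the rate of the slowest splitting. This inequality is false, and we determine how it can be repaired. A bound $\rho_v\le Cm^s(\kappa r)^v$ holds for all networks, $m$ and $v$ if and only if $\kappa\sin(\pi\min\{s,1/2\})\ge1$. For fixed $r\in(0,1)$, the smallest possible value of $1-\rho_1$ has order $m^{-(2/\pi)\arcsin r}$. Moreover, order $\ln m$ inner iterations are necessary and sufficient, in the worst case, to keep $\rho_v$ away from one. The lower bounds use complete graphs with quadratic costs.**

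***Keywords*—Network flow problems, multisplitting methods, asynchronous iterations, convergence rate, lower bounds.**

## I. Introduction

The dual of a strictly convex network flow problem can be solved in parallel by Newton methods whose linear systems are treated by multisplitting. In the method of El Baz and Elkihel [1], the prices are divided into $m$ ordered blocks. Task $l$ splits the Hessian into three parts: the blocks before $l$, block $l$, and the blocks after $l$. It performs $v$ iterations of this splitting and keeps its own block of the result.

Local convergence of the asynchronous method is derived in [1] from the estimate

$$\rho_v\le r^v, \tag{1}$$

which is inequality (37) there. Here $\rho_v$ is the spectral radius of the linearized method, and $r$ is the largest spectral radius of the $m$ splittings. According to (1), combining good splittings would cost nothing, however many processors are used. A path with four free nodes violates (1), as we show in Section II. Since $\rho_v<1$ remains true, convergence is not in question. Our subject is the rate that can be guaranteed in terms of $r$, $m$ and $v$.

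Multisplittings were introduced in [2]. The comparison theorems of [3] and [4] bound their rate by that of a single coarser splitting, such as Jacobi's, and do not give a bound in terms of $r$. Rate estimates for asynchronous iterations, such as [5], start from a known contraction factor.

The closest earlier results belong to the theory of bases in Hilbert space. For $v=1$, our question asks how ill conditioned a system of $m$ subspaces can be when each initial segment makes a given angle with the remaining subspaces. Power bounds go back to McCarthy and Schwartz [6] and to Gurarii and Gurarii [7]. Repeated bisection, in the manner of these works, leads to the exponent $\log_2(1+r)$. Examples with power growth appear in [8] and [9]. We obtain the optimal exponent $(2/\pi)\arcsin r$, which is smaller for every $r\in(0,1)$. We are not aware of an earlier proof of this upper bound, or of corresponding results for $v>1$.

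Our results concern solutions at which the Hessian is positive definite.

- For $0<s\le1/2$, we have $\rho_v\le C_sm^s(r/\sin\pi s)^v$. For no such $s$ can the factor $1/\sin\pi s$ be decreased (Theorems 2 and 3).
- If $r\le\sin\pi a$, with $0<a<1/2$, then $1-\rho_v\ge c_am^{-2a}$. This order is attained for $v=1$ (Theorems 1 and 4).
- Under the same condition, $\rho_v$ can tend to one with $v$ as large as $c\ln m$, for any $c<\tan(\pi a)/\pi$. A larger multiple of $\ln m$ forces $\rho_v$ to tend to zero (Corollary 1).

Section II contains background material. The upper bounds are proved in Section III, and the networks giving the lower bounds are constructed in Section IV. Section V concludes.

## II. Background material

We minimize a sum of strictly convex arc costs $c_{ij}(f_{ij})$ subject to conservation of flow, with inputs $b_i$ and one destination. The price of the destination is fixed at zero. The dual functional is

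$$q(p)=\sum_{(i,j)}c_{ij}^*(p_i-p_j)-\sum_i b_ip_i .$$

We assume throughout that $q$ is twice continuously differentiable near a minimizer $p^*$ and that $H=\nabla^2q(p^*)$ is positive definite. No diagonal modification of the Hessian is then needed near $p^*$, and none is made. The matrix $H$ is a symmetric M-matrix.

Conversely, every symmetric matrix with nonpositive off-diagonal entries and positive row sums arises in this way. Join $i$ and $j$ by an arc of cost $f^2/(2|H_{ij}|)$ when $H_{ij}\ne0$, and join $i$ to the destination by an arc of cost $f^2/(2\sum_jH_{ij})$. We call these *quadratic networks*.

Partition the indices into consecutive blocks $I_1,\dots,I_m$. Let $E_l$ be the coordinate projection on $I_l$, and let $D=\sum_lE_lHE_l$. The matrix $M_l$ is the block diagonal part of $H$ for the three sets

$$I_1\cup\dots\cup I_{l-1},\qquad I_l,\qquad I_{l+1}\cup\dots\cup I_m .$$

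Put $N_l=M_l-H$ and $T_l=M_l^{-1}N_l$. These are regular splittings, that is, $M_l^{-1}\ge0$ and $N_l\ge0$. With the same matrices formed at $p$, the mapping of [1] is

$$G(p)=p-\sum_{l=1}^mE_l\sum_{j=0}^{v-1}T_l(p)^jM_l(p)^{-1}\nabla q(p).$$

Its derivative at $p^*$ is $S_v=\sum_lE_lT_l^v$. We set

$$\rho_v=\rho(S_v),\qquad r=\max_l\rho(T_l)<1 .$$

In particular, $S_1=I-D^{-1}H$ is the block Jacobi matrix.

Since $S_v\ge0$, for every $\lambda\in(\rho_v,1)$ the mapping $G$ contracts locally towards $p^*$ with factor $\lambda$ in a weighted maximum norm. Upper bounds on $\rho_v$ therefore apply to asynchronous iterations through [5] and [10]. On a quadratic network, the synchronous iteration has rate exactly $\rho_v$ when its initial error is a Perron vector.

*Remark 1:* Let $H=\operatorname{tridiag}(-1,2,-1)$ have order four, with singleton blocks. The values of $\rho(T_l)^2$ are $3/8,\,7/12,\,7/12,\,3/8$. Thus $r<0.77$, whereas $\rho_1=\cos(\pi/5)>0.80$. This contradicts (1).

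We write $\le$ for the entrywise order and $\preceq$ for the order of Hermitian matrices. We use $\|x\|_A^2=x^*Ax$, $\operatorname{Re}Y=(Y+Y^*)/2$ and $\operatorname{Im}Y=(Y-Y^*)/(2i)$. Norms without a subscript are Euclidean. The first lemma collects standard consequences of regularity.

*Lemma 1:* We have $\rho_v\le\rho_1^v<1$, $H\preceq2D$, $M_l\preceq2D$ and $-rM_l\preceq N_l\preceq rM_l$. If $x$ is supported on the blocks up to $l$ and $y$ on the blocks after $l$, then

$$|x^THy|\le r\|x\|_H\|y\|_H. \tag{2}$$

*Proof:* Regular splittings of a nonsingular M-matrix converge, and decreasing $N$ entrywise does not increase their spectral radius [11]. Convergence of the block Jacobi splittings of $H$ and $M_l$ gives $\rho_1<1$, $H\preceq2D$ and $M_l\preceq 2D$. The bounds on $N_l$ restate $\rho(T_l)\le r$.

The two-block splitting with a cut after block $l$ has its matrix $N$ entrywise below $N_l$. Hence $2|x^THy|\le r(\|x\|_H^2+\|y\|_H^2)$, and rescaling $x$ gives (2).

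Finally, let $N=D-H$, $\rho_1<\lambda<1$ and $h=(\lambda D-N)^{-1}\mathbf 1>0$. Then $\lambda Hh\ge(1-\lambda)Nh\ge(1-\lambda)N_lh$, so $\lambda M_lh\ge N_lh$. It follows that $T_lh\le\lambda h$ and $S_vh\le\lambda^vh$. ■

We shall use Arveson's distance formula [12] in its finite form. The distance in operator norm from a block matrix $W$ to the block lower triangular matrices is

$$\max_l\|P_lW(I-P_l)\|,\qquad P_l=E_1+\dots+E_l. \tag{3}$$

## III. Upper bounds on the rate

### A. Triangular sectorial matrices

A matrix $Y$ is *sectorial with angle* $\varphi<\pi/2$ if $x^*Yx$ is nonzero and has argument in $[-\varphi,\varphi]$ for every complex $x\ne0$. The next lemma applies a classical principle to $\log Y$: the imaginary part of a triangular operator determines its real part off the diagonal [13]. The averaging formula used in the proof is that of Mathias [14].

*Lemma 2:* Let $Y$ be block triangular with $m$ diagonal blocks, and sectorial with angle $\pi a$. Let $R$ be the block diagonal part of $\operatorname{Re}Y$. Then

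$$\operatorname{Re}Y\preceq\frac{(e^2m)^{2a}}{\cos\pi a}\,R,\qquad \operatorname{Re}(Y^{-1})\preceq(e^2m)^{2a}R^{-1}. \tag{4}$$

*Proof:* We may suppose that $Y$ is upper triangular. The statement is invariant under block diagonal congruence. We can therefore diagonalize the real and imaginary parts of each diagonal block simultaneously, and assume that these blocks are diagonal with entries $e^{i\psi_j}$, $|\psi_j|\le\pi a$. Then $\cos(\pi a)I\preceq R\preceq I$, and it suffices to prove $\|Y^{\pm1}\|\le(e^2m)^{2a}$.

Let $Z$ be the principal logarithm of $Y$. The matrix $F=e^{i\pi a}Y$ satisfies $\operatorname{Im}F\succeq0$, and

$$Z+i\pi aI=\log F=\int_0^\infty\big((1+t)^{-1}I-(F+tI)^{-1}\big)\,dt .$$

The integrand has positive semidefinite imaginary part. Thus $\operatorname{Im}Z\succeq-\pi aI$. The same argument for $Y^*$ yields $\|\operatorname{Im}Z\|\le\pi a$.

The matrix $Z$ is block upper triangular with skew-Hermitian diagonal blocks. Hence, block by block,

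$$(\operatorname{Re}Z)_{jk}=i\operatorname{sgn}(k-j)\,(\operatorname{Im}Z)_{jk}.$$

Put $\theta_j=(2j-1)\pi/m$. For integers $|d|<m$,

$$i\operatorname{sgn}d=\frac1m\sum_{j=1}^m\cot(\theta_j/2)\,e^{id\theta_j}.$$

Indeed, the real part vanishes by symmetry. For $d>0$, the imaginary part follows from $\cot(\theta/2)\sin d\theta=1+2\sum_{0<k<d}\cos k\theta+\cos d\theta$, since $\sum_j\cos k\theta_j=0$ for $0<k<m$.

Consequently, $\operatorname{Re}Z$ is a linear combination of unitary conjugates of $\operatorname{Im}Z$. The moduli of the coefficients have sum

$$\frac1m\sum_j|\cot(\theta_j/2)|\le\frac4\pi\sum_{j\le m/2}\frac1{2j-1}\le\frac2\pi(2+\ln m).$$

We conclude that $\|e^{\pm Z}\|\le e^{\|\operatorname{Re}Z\|}\le(e^2m)^{2a}$. ■

### B. The spectral gap

Write $H=U^TU=L^TL$, with $U$ upper triangular and $L$ lower triangular. The matrix $W=UL^{-1}$ is orthogonal, and $x^THy=(Ux)^TW(Ly)$. The matrices $U$ and $L$ preserve the ranges of $P_l$ and $I-P_l$, respectively. By (2) and (3), there are real matrices $B$ and $X$ such that

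$$W=B+X,\qquad B\text{ is block lower triangular},\qquad\|X\|\le r. \tag{5}$$

This is a matrix counterpart of the approximation step in the Helson–Szegő theorem [15].

*Theorem 1:* Under the assumptions of Section II, let $r\le\sigma=\sin\pi a$, with $0<a<1/2$. Then, for every $v\ge1$,

$$1-\rho_v\ \ge\ 1-\rho_1\ \ge\ \frac{1-\sigma}{1+\sigma}\,(e^2m)^{-2a}. \tag{6}$$

*Proof:* The matrix $Y=U^TBL$ is block lower triangular, and $H-Y=U^TXL$. Thus $Y=H^{1/2}(I-Q)H^{1/2}$ with $\|Q\|\le\sigma$. It follows that $Y$ is sectorial with angle $\pi a$ and that $\operatorname{Re}Y\succeq(1-\sigma)H$. In the notation of Lemma 2, $R\succeq(1-\sigma)D$.

If $w=(I-Q)u$, then $\|u-w\|\le\sigma\|u\|$ and $\operatorname{Re}u^*w\le(1+\sigma)\|u\|^2$. Therefore

$$\|w\|^2\le2\operatorname{Re}u^*w-(1-\sigma^2)\|u\|^2\le(1+\sigma)\operatorname{Re}u^*w .$$

This means that $H^{-1}\preceq(1+\sigma)\operatorname{Re}(Y^{-1})$. By (4),

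$$H^{-1}\preceq\frac{1+\sigma}{1-\sigma}(e^2m)^{2a}D^{-1}.$$

Since $S_1\ge0$, the smallest eigenvalue of $D^{-1}H$ is $1-\rho_1$. Lemma 1 completes the proof. ■

*Remark 2:* The matrix estimates above use only positive definiteness and (2). The first inequality in (4), with $R\preceq(1+\sigma)D$, also gives $H\preceq C_am^{2a}D$. So for any symmetric positive definite matrix satisfying (2) with $r\le\sin\pi a$, the spectrum of $D^{-1}H$ lies in $[c_am^{-2a},C_am^{2a}]$. This is the form to be compared with [6]–[9].

### C. Several inner iterations

*Theorem 2:* For each $s\in(0,1/2]$ there is a constant $C_s$, depending only on $s$, such that under the assumptions of Section II

$$\rho_v\le C_s\,m^s\Big(\frac r{\sin\pi s}\Big)^v\qquad\text{for all }m,v\ge1. \tag{7}$$

One can take $C_{1/2}=\sqrt2$.

*Proof:* The matrix $T_l$ is self-adjoint for $\|\cdot\|_{M_l}$. Hence

$$\|E_lT_l^vx\|_D\le\|T_l^vx\|_{M_l}\le r^v\|x\|_{M_l}\le\sqrt2\,r^v\|x\|_D .$$

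Summing squares over $l$ gives the case $s=1/2$:

$$\rho_v\le\sqrt{2m}\,r^v. \tag{8}$$

Now let $s<1/2$. We may assume $r>0$. Put $\sigma=\sin\pi s$ and $z=\sigma/r$. We must show that $z^v\rho_v\le Cm^s$, where $C$ denotes constants depending only on $s$.

Suppose first that $z\le\sigma^{-2s}$. If $z^v\le m^s$, the claim follows from $\rho_v<1$. Otherwise $\sigma^v<m^{-1/2}$, and it follows from (8). We may thus assume $z>\sigma^{-2s}>1$. The idea is to obtain the resolvents of all $m$ splittings from a single triangular factorization.

*Step 1: generating function.* Let $K_l=M_l-zN_l\succeq(1-\sigma)M_l$. Since $zH-K_l=(z-1)M_l$, we have

$$0\le z^vT_l^v\le(I-zT_l)^{-1}=\frac{zK_l^{-1}H-I}{z-1}.$$

Multiply by $E_l$ and sum over $l$. The spectral radius is monotone on nonnegative matrices and is bounded by the operator norm induced by $\|\cdot\|_D$. It is therefore enough to prove that, for $\|x\|_D=1$ and $f=Hx$,

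$$\sum_l\|E_lK_l^{-1}f\|_D^2\le Cm^{2s}. \tag{9}$$

*Step 2: isolating the middle block.* For each $l$, solve the system obtained from $K_lu=f$ by deleting block row and block column $l$. Write its solution as $u_-+u_+$, with $u_-$ supported before $l$ and $u_+$ after $l$. Define

$$y_-^l=f-H(u_-+zu_+),\qquad y_+^l=f-H(zu_-+u_+).$$

Then $y_-^l$ vanishes before block $l$, and $y_+^l$ vanishes after it.

The Schur complement of $K_l$ on block $l$ is at least $(1-\sigma)H_{ll}$. Its right-hand side is block $l$ of

$$f-zH(u_-+u_+)=\frac{(1-z)f+z(y_-^l+y_+^l)}{1+z}.$$

Hence

$$(1-\sigma)\|E_lK_l^{-1}f\|_D\le\|E_lf\|_{D^{-1}}+\|E_ly_-^l\|_{D^{-1}}+\|E_ly_+^l\|_{D^{-1}}.$$

We have $\|f\|_{D^{-1}}\le2$, and reversing the order of the blocks exchanges the last two terms. So (9) will follow from

$$\sum_l\|E_ly_-^l\|_{D^{-1}}^2\le Cm^{2s}. \tag{10}$$

*Step 3: one system for all tasks.* With the notation of (5), put

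$$Q=zX,\quad g=Ux,\quad g'=Lx,\quad \xi=Uu_-,\quad\eta=Lu_+ .$$

Then $\|Q\|\le\sigma$ and $\|g\|=\|g'\|\le\sqrt2$. The vector $\xi$ is supported before block $l$, and $\eta$ after it. Let

$$\alpha=g-\xi-Q\eta,\qquad\omega=g'-\eta-Q^T\xi .$$

Since $B$ is block lower triangular, $\alpha$ agrees with $U^{-T}y_-^l=g-\xi-zW\eta$ on the blocks up to $l$. Thus $\alpha$ vanishes before $l$, and block $l$ of $y_-^l$ equals $U_{ll}^T\alpha_l$. As $U_{ll}^TU_{ll}\preceq H_{ll}$,

$$\|E_ly_-^l\|_{D^{-1}}\le\|\alpha_l\|. \tag{11}$$

Similarly, $\omega$ agrees with $L^{-T}y_+^l$ from block $l$ on, so it vanishes after $l$. Direct substitution gives

$$h-A\begin{pmatrix}\xi\\ \omega\end{pmatrix}=\begin{pmatrix}\alpha\\ \eta\end{pmatrix},\qquad A=\begin{pmatrix}I-QQ^T&-Q\\Q^T&I\end{pmatrix},\quad h=\begin{pmatrix}g-Qg'\\g'\end{pmatrix}. \tag{12}$$

Neither $A$ nor $h$ depends on $l$.

We have $\|A\|\le2$ and $\operatorname{Re}A=\operatorname{diag}(I-QQ^T,I)\succeq\cos^2(\pi s)I$. Moreover, for complex $w=(w_1,w_2)$,

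$$|\operatorname{Im}w^*Aw|\le2\|Q^Tw_1\|\|w_2\|\le2\tan(\pi s)\|w_1\|_{I-QQ^T}\|w_2\|\le\tan(\pi s)\operatorname{Re}w^*Aw .$$

So $A$ is sectorial with angle $\pi s$.

*Step 4: factorization.* Order the $2m$ blocks of unknowns as $\omega_1,\xi_1,\omega_2,\xi_2,\dots$, and order the rows accordingly. The leading principal submatrices of $A$ have inverses of norm at most $\cos^{-2}\pi s$. Hence $A=\mathcal L\,\mathcal U$, where $\mathcal L$ is block lower triangular with identity diagonal blocks and $\mathcal U$ is block upper triangular. The diagonal blocks of $\mathcal U$ are Schur complements, of norm at most $2+4\cos^{-2}\pi s$.

For task $l$, the vector $(\xi,\omega)$ is supported on the first $2l-1$ blocks, and $(\alpha,\eta)$ vanishes on those blocks. Multiplying (12) by $\mathcal L^{-1}$ shows that $\alpha_l$ is block $2l$ of $\mathcal L^{-1}h$. By (11), the sum in (10) is at most $\|\mathcal L^{-1}h\|^2\le C\|\mathcal L^{-1}\|^2$.

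Finally, $Y=\mathcal L^{-1}A\mathcal L^{-T}=\mathcal U\mathcal L^{-T}$ is sectorial with angle $\pi s$. It is block upper triangular and has the same diagonal blocks as $\mathcal U$. Lemma 2 gives

$$\cos^2(\pi s)\,\mathcal L^{-1}\mathcal L^{-T}\preceq\operatorname{Re}Y\preceq Cm^{2s}I .$$

This proves (10). ■

## IV. Worst-case networks

### A. Problems

We consider quadratic networks on complete graphs, with one node per task and a symmetric Toeplitz Hessian of order $m\ge4n$. Index a section of order $2n+1$ by $-n,\dots,n$. Let $T$ be the iteration matrix of its splitting into negative, zero and positive indices, and put $t_k=(T^v)_{0k}$.

*Lemma 3:* For these networks,

$$\rho_v\ge\sum_{|k|\le n}t_k\Big(1-\frac{|k|}{2n}\Big).$$

*Proof:* The inverse of a nonsingular M-matrix dominates the inverse of any principal submatrix on their common entries. Hence $(S_v)_{l,l+k}\ge t_k$ for $n<l\le3n$ and $|k|\le n$. By reflection, $t_k=t_{-k}$. On the indices $n+1,\dots,3n$, the matrix $S_v$ therefore dominates a nonnegative symmetric Toeplitz matrix. The stated sum is the Rayleigh quotient of that matrix at $\mathbf 1$. ■

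### B. Weakly coupled networks

*Theorem 3:* Let $s\ge0$ and $\kappa>0$. There is a constant $C$ such that

$$\rho_v\le Cm^s(\kappa r)^v \tag{13}$$

for all networks satisfying the assumptions of Section II, all partitions and all $v$, if and only if $\kappa\sin(\pi\min\{s,1/2\})\ge1$. The condition is already necessary for quadratic networks with one node per task.

*Proof:* Sufficiency is Theorem 2. For $m=2$ we have $\rho_v=r^v$, so $\kappa\ge1$ is necessary. If (13) held for $s=0$, it would hold for all $s>0$. It remains to prove necessity for $0<s<1/2$.

Fix a small $\delta>0$ and put $R=2/\delta^2$. Let $H=I-\varepsilon F$, where $F_{ii}=0$ and $F_{ij}=1/(|i-j|+R)$ for $i\ne j$. For small $\varepsilon$, this is the Hessian of a quadratic network. Write $N_l=\varepsilon F_l$.

By Hilbert's inequality, the part of $F_l$ joining the two sides of $l$ has norm at most $\pi$. Row and column $l$ together contribute at most $(2/R)^{1/2}$. Thus $\|F_l\|\le\pi+\delta$.

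Take $m=4n$, divide (13) by $\varepsilon^v$, and let $\varepsilon\to0$. We have $T_l=\varepsilon F_l+O(\varepsilon^2)$. In Lemma 3, retain only the paths that alternate between positive and negative indices. There are two choices for the first side, and $1-|k|/(2n)\ge1/2$. We obtain

$$\Sigma:=\sum_{d_1,\dots,d_v=1}^n\frac1{d_1+R}\prod_{j=2}^v\frac1{d_{j-1}+d_j+R}\le C(4n)^s\kappa^v(\pi+\delta)^v. \tag{14}$$

Fix an integer $d\ge R/\delta$. Taking $x_1=d$ and $d_j=\lfloor x_j\rfloor$ gives

$$\Sigma\ge\frac{(1+\delta)^{-v}}{d+R}\int_{[d,n]^{v-1}}\prod_{j=2}^v\frac{dx_j}{x_{j-1}+x_j}.$$

We estimate the integral by exponential tilting. The substitution $x_j=x_{j-1}e^{\tau_j}$ turns each factor into $(\pi/\sin\pi s)\,e^{s\tau_j}\nu(\tau_j)\,d\tau_j$, where

$$\nu(\tau)=\frac{\sin\pi s}{\pi}\,\frac{e^{(1-s)\tau}}{1+e^\tau}$$

is a probability density with mean $\mu=\pi\cot\pi s>0$.

Choose $n=\lceil de^{(\mu+\delta)v}\rceil$. A random walk with step density $\nu$ stays nonnegative forever with positive probability. Consider the event that its first $v-1$ partial sums lie in $[0,(\mu+\delta)v]$ and the last is at least $(\mu-\delta)v$. By the strong law of large numbers, the probability of this event stays bounded away from zero as $v\to\infty$. Hence, for some $c>0$ and all large $v$,

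$$\Sigma\ge c\Big(\frac{\pi\,e^{s(\mu-\delta)}}{(1+\delta)\sin\pi s}\Big)^v .$$

Compare with (14), take $v$-th roots, and let $v\to\infty$ and then $\delta\to0$. This gives $\kappa\ge1/\sin\pi s$. ■

### C. Networks with a prescribed splitting rate

In the preceding examples, $r$ tends to zero. We now fix a bound on $r$ and show that the multisplitting can still be arbitrarily slow.

*Theorem 4:* Let $0<a<1/2$. There is a sequence of quadratic networks, with $m=4,5,\dots$ tasks and one node per task, having the following properties.

- (a) $r\le\sin\pi a$.
- (b) $1-\rho_1\le C_am^{-2a}$.
- (c) If $0<\beta<a$ and $\Lambda>\sin(\pi a)/\sin(\pi(a-\beta))$, then $1-\rho_v\le C\Lambda^vm^{-\beta}$ for all $m$ and $v$. Here $C$ depends only on $a,\beta,\Lambda$.

*Proof:* We modify the classical power weight $|1-\zeta|^{2a}$ (see [9], [15]) so that each single node is only weakly coupled to the others. For a small $\varepsilon>0$, depending only on $a$, put $\gamma=(1-\varepsilon)/(1+\varepsilon)$ and

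$$\phi(\zeta)=\Big(\frac{1-\zeta}{1-\gamma\zeta}\Big)^a,\qquad Y(\zeta)=\frac{\phi(\zeta)^2}{(1+\varepsilon)^{2a}}=\Big(1+\varepsilon\frac{1+\zeta}{1-\zeta}\Big)^{-2a}.$$

These functions are analytic in the unit disc and continuous on its closure. Let $w=|Y|$ on the circle, with Fourier coefficients $w_k$, and let $H=(w_{i-j})_{i,j=1}^m$. Integrals over the circle are normalized.

The function $w$ is a positive multiple of $(1-P)^a$, where $P=(1-\gamma)^2/|1-\gamma\zeta|^2$ has positive Fourier coefficients of sum one. The binomial series shows that $w_k<0$ for $k\ne0$ and that $\sum_kw_k=0$. So $H$ has positive row sums and defines a quadratic network.

*Proof of (a).* For $\zeta=e^{i\theta}$, put $t=-\varepsilon\cot(\theta/2)$. Then

$$Y=we^{i\psi},\qquad w=(1+t^2)^{-a},\qquad\psi=2a\arctan t,$$

and $t$ has density $\varepsilon/(\pi(\varepsilon^2+t^2))$. Let $\sigma=\sin\pi a$ and $\Delta=\sigma w-|w-\cos(\pi a)Y|$. We have

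$$|1-\cos(\pi a)e^{i\psi}|^2=\sigma^2-2\cos(\pi a)(\cos\psi-\cos\pi a).$$

It follows that $\Delta\ge c_aw/(1+|t|)$. Also, $|w-Y|\le w|\psi|\le 2w\min\{1,|t|\}$. Consequently,

$$J:=\int\frac{|w-Y|^2}{\Delta}\le C_a\varepsilon\int_{\mathbb R}\frac{(1+|t|)\min\{1,t^2\}}{t^2(1+t^2)^a}\,dt\le C_a'\varepsilon .$$

Since $w_0\to1$ as $\varepsilon\to0$, we can fix $\varepsilon$ so that $2J\le\sigma w_0$.

Place node $l$ at the origin. Identify a real vector $x$ with the trigonometric polynomial $x_-+x_0+x_+$, split into negative, zero and positive frequencies. By analyticity, the integrals of $Yx_+\overline{x_-}$, $Yx_+$ and $\overline Yx_-$ vanish. Hence

$$2\Big|\int wx_+\overline{x_-}\Big|=2\Big|\int\big(w-\cos(\pi a)Y\big)x_+\overline{x_-}\Big|\le\int(\sigma w-\Delta)\big(|x_+|^2+|x_-|^2\big),$$

$$2\Big|x_0\int wx_\pm\Big|\le2|x_0|\int|w-Y||x_\pm|\le Jx_0^2+\int\Delta|x_\pm|^2 .$$

Adding these three inequalities gives $|x^TN_lx|\le\sigma\,x^TM_lx$, which is (a).

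*Proof of (b).* Let $x$ be the unit vector proportional to $(\sin(\pi j/(m+1)))_{j=1}^m$. Then $\int|1-\zeta|^2|x|^2\le(\pi/m)^2$. Since $w\le C_a|1-\zeta|^{2a}$, Jensen's inequality gives $x^THx\le C_a(\pi/m)^{2a}$. Now use $1-\rho_1=\lambda_{\min}(H)/w_0$.

*Proof of (c).* Consider the symmetric random walk on $\mathbb Z$, started at zero, with step probabilities $-w_k/w_0$, $k\ne0$. Call a step a *crossing* if it changes the sign of the position, with zero counted as a third sign. Let $d_j$ be the distance from zero just after the $j$-th crossing. Let $\mathcal M$ be the largest distance reached up to and including the $v$-th crossing.

Expanding the inverse in $T$ as a Neumann series shows that $t_k$ is the probability that $\mathcal M\le n$ and the $v$-th crossing ends at $k$. Lemma 3, with $n=\lfloor m/4\rfloor$, therefore gives

$$1-\rho_v\le\mathbb E\min\{\mathcal M/n,1\}. \tag{15}$$

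Let $\chi$ be the generating function of the strict ladder height, that is, the first positive value of the walk. The Wiener–Hopf factorization [16, Ch. XVIII] says that $w$ is proportional to $|1-\chi|^2$. Both $1-\chi$ and $\phi$ have positive real part in the disc, so both are outer functions. Both equal one at zero. Thus $1-\chi=\phi$.

By Karamata's Tauberian theorem [16, Ch. XIII], the ladder height has tail $\bar F(y)\sim c\,y^{-a}$. Likewise, the expected number $V(i)$ of points of the ladder renewal process in $[0,i)$ satisfies $V(i)\sim c'i^a$.

Start the walk at $i\ge1$, and let $-O_i$ be its first nonpositive position. We use two classical facts.

- By the Dynkin–Lamperti theorem [16, Sec. XIV.3], $O_i/i$ converges in distribution to the law with density $\pi^{-1}\sin(\pi a)\,y^{-a}/(1+y)$, $y>0$.
- The function $V$ is harmonic for the walk killed on leaving the positive integers [17].

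Summing over the last ladder point before the crossing gives $\mathbb P(O_i>y)\le V(i)\bar F(y)\le C(i/y)^a$. Hence the variables $(O_i/i)^\beta$ are uniformly integrable, and

$$\mathbb E(O_i/i)^\beta\longrightarrow\frac{\sin\pi a}{\sin\pi(a-\beta)} .$$

So $\mathbb EO_i^\beta\le\Lambda i^\beta+C$ for all $i$. A step from zero also has a finite moment of order $\beta$, because its modulus has tail at most $2\bar F$. Thus $\mathbb Ed_{j+1}^\beta\le\Lambda\mathbb Ed_j^\beta+C$. Since $\Lambda>1$, this gives $\mathbb Ed_j^\beta\le C\Lambda^j$.

By optional stopping for $V$, the walk started at $i$ exceeds $y$ before its next crossing with probability at most $\min\{1,C(i/y)^a\}\le C'(i/y)^\beta$. Summing over the crossings, we obtain

$$\mathbb P(\mathcal M>y)\le Cy^{-\beta}\sum_{j=1}^v\mathbb Ed_j^\beta\le C'\Lambda^vy^{-\beta}.$$

Integrating over $0<y<n$ and using (15) proves (c). ■

*Corollary 1:* Fix $0<a<1/2$. Let $\bar\rho(m,v)$ be the supremum of $\rho_v$ over the networks of Section II with $m$ tasks and $r\le\sin\pi a$. As $m\to\infty$:

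- (i) $1-\bar\rho(m,1)$ has exact order $m^{-2a}$.
- (ii) $\bar\rho(m,v)\to1$ if $v\le c\ln m$ with $c<\tan(\pi a)/\pi$.
- (iii) $\bar\rho(m,v)\to0$ if $v\ge c\ln m$ with $c>s/\ln(\sin\pi s/\sin\pi a)$ for some $s\in(a,1/2]$.

*Proof:* Statement (i) combines Theorems 1 and 4, and (iii) follows from Theorem 2. For (ii), note that

$$\frac1\beta\ln\frac{\sin\pi a}{\sin\pi(a-\beta)}\longrightarrow\pi\cot\pi a\qquad(\beta\to0).$$

We can therefore choose $\beta$ and $\Lambda$ in Theorem 4(c) with $c\ln\Lambda<\beta$. ■

*Remark 3:* Taking $s=ea$ shows that the constants in (ii) and (iii) are within a factor $e+o(1)$ as $a\to0$. For fixed $v\ge2$, Theorems 1 and 4 place $1-\bar\rho(m,v)$ between $c_am^{-2a}$ and $m^{-a+o(1)}$. We have not determined the exact threshold constant or the exact exponent for fixed $v\ge2$.

## V. Conclusions

At a solution with positive definite Hessian, we have found all pairs $(s,\kappa)$ for which the three-block Newton multisplitting method satisfies $\rho_v\le Cm^s(\kappa r)^v$ on every network. Keeping the rate $r$ per inner iteration costs a factor $m^{1/2}$, and no smaller power suffices. With one inner iteration, the worst spectral gap has order $m^{-(2/\pi)\arcsin r}$.

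Good individual splittings therefore do not guarantee a rate independent of the number of tasks. In the worst case, this requires a number of inner iterations proportional to $\ln m$. Our examples couple every pair of tasks, and better bounds may hold when each task has few neighbours.
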